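\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\TW}{\mathrm{TW}_{\mathrm{GUE}}}

\begin{document}
\title[Polymers under bounded independence]{Directed polymers under bounded independence and the moment threshold for exponential last passage percolation}
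\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the KPZ-scale fluctuations of directed polymers in $1+1$ dimensions depend only on low order marginals of the environment. Let $\beta=n^{-\alpha}$ with $0\le\alpha<1/4$, and let the weights have a common law with light-tailed logarithm. If the weights are $k$-wise independent with $k\ge n^{2(1-4\alpha)/3+\varepsilon}$, and otherwise arbitrarily dependent, then on the scale $\beta^{4/3}n^{1/3}$ the free energy has asymptotically the same law as for independent weights. This gives Tracy--Widom GUE fluctuations for general disorder with exponential moments when $2/17<\alpha<1/4$, and for log--Gamma marginals when $0\le\alpha<1/4$. For exponential last passage percolation we find, up to logarithmic factors, how many mixed moments determine the limit. Matching them to order $k\gg n^{2/3}\log^5n$ forces the Tracy--Widom law, and matching them to order $o(n^{2/3})$ does not.
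\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}
The Tracy--Widom GUE law describes the fluctuations of several exactly solvable growth models. These include last passage percolation with Poisson or exponential weights \cite{BDJ99,Jo00} and the log--Gamma polymer \cite{BCR13,KQ18}. KPZ universality predicts that this limit retains almost nothing of the random environment. Making this precise means finding out which features of the environment determine the limit.

For the one-site distribution, answers are known in the intermediate disorder regime $\beta=n^{-\alpha}$ of \cite{AKQ14}. It was shown in \cite{KQ18} that independent weights which share enough moments with the log--Gamma weights have the same limit. The Lindeberg method was then used to treat general i.i.d.\ weights, for $\alpha>1/5$ in \cite{Ran25} and for $\alpha>2/17$ in \cite{Aga25}. All of these results compare two product measures. Correlated environments have been studied at the crossover exponent $\alpha=1/4$, under structural assumptions on the correlations; see for example \cite{Par25}.

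In this work we ask the moment matching question for the \emph{joint} law. We assume only that any $k$ of the weights are independent, or only that their mixed moments of order at most $k$ are those of independent weights. All $n^2$ weights may then be functions of just $k$ random numbers. In that case each weight is determined by the others, so the weights cannot be replaced one at a time.

Questions of this type have been studied for percolation \cite{BGP12}, Boolean circuits \cite{Baz09,Bra10}, halfspaces \cite{DGJSV10} and intersections of halfspaces \cite{GOWZ10}. The order $k$ required in \cite{GOWZ10} is polynomial in the number of halfspaces. The event that a passage time is below a given level involves one halfspace for each path, so those bounds give no information here.

We prove that order $n^{2/3+o(1)}$ is enough at fixed temperature. This is much smaller than the number of weights on a single path. The required order decreases further in the intermediate disorder regime. For the mixed moments of exponential last passage percolation, we show that the exponent $2/3$ is exact.

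\subsection{Polymer models}
Attach a weight $\omega_w>0$ to each $w\in\{0,\dots,n\}^2$. For $u\le v$, the partition function is
\[
Z_{u,v}=\sum_{\pi:u\to v}\ \prod_{w\in\pi}\omega_w ,
\]
where the sum is over up-right paths. The polymer measure gives each path a probability proportional to its term in this sum. For weights $x_w\ge0$, the last passage time is $L_{u,v}=\max_\pi\sum_{w\in\pi}x_w$. We write $Z_n$ and $L_n$ when $u=(0,0)$ and $v=(n,n)$. A family of weights is \emph{$k$-wise independent} if any $k$ of its members are independent.

\begin{assumption}\label{ass}
We have $\beta=n^{-\alpha}$ for a fixed $\alpha\in[0,1/4)$. The weights $\omega_w$ have a common law, which may depend on $n$, and for every $\delta>0$,
\[
n^2\,\bP\big(|\log\omega_w|>\beta n^{\delta}\big)\to0 .
\]
\end{assumption}

The case $\alpha=0$ is that of fixed temperature. Our first result compares a $k$-wise independent environment with an independent one.

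\begin{theorem}\label{thm:main}
Let $\varepsilon>0$. Let $(\omega_w)$ satisfy Assumption \ref{ass} and be $k$-wise independent, where
\begin{equation}\label{eq:k}
k\ge(\beta^4n)^{2/3}n^{\varepsilon}.
\end{equation}
Let $Z'$ denote the partition function for independent weights with the same marginal law. Fix $l$, and let $u_i\le v_i$, $1\le i\le l$, be points with $(v_i-u_i)/n\to(s_i,s_i)$ for some $s_i>0$. Then for all $a_n\in\bR^l$ and every bounded Lipschitz function $\varphi:\bR^l\to\bR$,
\[
\bE\,\varphi\bigg(\frac{(\log Z_{u_i,v_i})_{i\le l}-a_n}{\beta^{4/3}n^{1/3}}\bigg)
-\bE\,\varphi\bigg(\frac{(\log Z'_{u_i,v_i})_{i\le l}-a_n}{\beta^{4/3}n^{1/3}}\bigg)\longrightarrow0 .
\]
\end{theorem}

For independent weights, part (a) below is \cite[Theorem 1.2]{Aga25} and part (b) is due to \cite{BCR13,KQ18}. Assumption \ref{ass} holds in both cases, after multiplying the weights by $\theta$ in (b). Theorem \ref{thm:main} therefore has the following consequence.

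\begin{corollary}\label{cor:TW}
Let the weights be identically distributed and $k$-wise independent, with $k$ as in \eqref{eq:k}.
\begin{enumerate}[(a)]
\item Let $\alpha\in(2/17,1/4)$ and $\omega_w=e^{\beta\xi_w}$, where $\xi_w$ has a fixed law with variance $\sigma^2>0$ and a finite moment generating function near zero. Then, with the same centering $a_n$ as for independent weights,
\[
\frac{\log Z_n-a_n}{(4\sigma^4\beta^4n)^{1/3}}\xrightarrow{d}\TW .
\]
\item Let $\omega_w^{-1}\sim\mathrm{Gamma}(\theta,1)$, where either $\alpha=0$ and $\theta>0$ is fixed, or $\alpha\in(0,1/4)$ and $\theta=\beta^{-2}$. Then, with $\Psi$ the digamma function,
\[
\frac{\log Z_n+2n\Psi(\theta/2)}{(-\Psi''(\theta/2)\,n)^{1/3}}\xrightarrow{d}\TW .
\]
\end{enumerate}
\end{corollary}

An example is given by the following variant of the construction in \cite{Jof74}. Take $c_0,\dots,c_{k-1}$ independent and uniform on $[0,1]$, and let $U_{i,j}$ be the fractional part of $\sum_{m<k}c_m(i+(n+1)j)^m$. Vandermonde matrices are nonsingular, so the $U_{i,j}$ are uniform and $k$-wise independent. Applying a quantile function produces any desired marginal. Thus the values of a single random polynomial already give Tracy--Widom fluctuations.

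Our second result assumes no independence at all. We say that weights $x_w\ge0$ \emph{have exponential moments to order $k$} if
\[
\bE\prod_wx_w^{m_w}=\prod_wm_w!\qquad\text{for all integers }m_w\ge0\text{ with }\sum_wm_w\le k .
\]
These are the mixed moments of independent $\mathrm{Exp}(1)$ weights, whose passage times we denote by $L'$.

\begin{theorem}\label{thm:LPP}
\begin{enumerate}[(i)]
\item Suppose that $(x_w)$ has exponential moments to order $k$, where $\log^2n\le k\le n$ and $n$ is large. Then for any $l$ pairs $u_i\le v_i$ and any $1$-Lipschitz function $\varphi:\bR^l\to\bR$,
\[
\big|\bE\,\varphi\big((L_{u_i,v_i})_{i\le l}\big)-\bE\,\varphi\big((L'_{u_i,v_i})_{i\le l}\big)\big|\le C_l\,\frac{n\log^5n}{k}.
\]
In particular, if $k\gg n^{2/3}\log^5n$, then $(L_n-4n)/(2^{4/3}n^{1/3})\xrightarrow{d}\TW$, and the rescaled passage times converge to the directed landscape in the sense of finite dimensional distributions.
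\item If $k=o(n^{2/3})$, then there are weights with $\mathrm{Exp}(1)$ marginals and exponential moments to order $k$ for which $(L_n-4n)/n^{1/3}\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The failure in (ii) cannot be repaired by changing the centering. The equal mixture of that environment and the independent one satisfies the same hypotheses, and for it $(L_n-a_n)/n^{1/3}$ is not tight for any $a_n$.

The lower bound concerns mixed moments only. We do not know whether \eqref{eq:k} is optimal under the stronger hypothesis of $k$-wise independence. Also, Theorem \ref{thm:main} does not enlarge the range of $\alpha$ known for general independent weights. Any such enlargement would carry over to Corollary \ref{cor:TW}(a).

\subsection{Outline of the proof}
The free energy is a sum over exponentially many paths, but it is also the value of a convex program of polynomial size. The point-to-point free energies certify an upper bound for it, and the edge marginals of the polymer measure certify a lower bound. We apply a small amount of noise to both certificates and project them onto functions of degree at most $k/2$. This operation preserves linear identities. The main step, Proposition \ref{prop:pos}, shows that it also nearly preserves \emph{inequalities}, under every measure which matches the product measure to order $k$. Noise of strength $1/k$, up to logarithms, is enough for this. The noise costs about $n/k$ in the free energy, and $n/k\ll n^{1/3}$ is the condition $k\gg n^{2/3}$. In the intermediate disorder regime we first group the steps into about $\beta^4n$ blocks.

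Several ingredients have precedents. Replacing the slack functions of a small convex program by functions of low degree is an idea from \cite{CLRS16,LRS15}. Using the noise semigroup at complex times, together with a zero of high order, is an idea from \cite{Pis82,MN14,EI20}. The block expansion is the polynomial chaos expansion of \cite{AKQ14}. To remove steep paths we use the dyadic argument of \cite{Aga25}, which builds on \cite{BSS19}. It applies here because it needs only a bound on the size of the weights.

\subsection*{Notation}
Positive constants $C,c$ may change from line to line. We write $f\ll g$ if $f/g\to0$, and $y_\pm=\max(\pm y,0)$. The Euclidean norm is $|\cdot|$. Standard facts about noise operators and hypercontractivity can be found in \cite{OD14}.

\section{Positivity under moment matching}\label{s:pos}
Let $V$ be a finite set. Throughout this section and the next, $(\Omega,\bP)$ is one of the following product spaces.
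\begin{enumerate}[(I)]
\item $\Omega=\mathcal A^V$ for a finite set $\mathcal A$, and $\bP=\lambda^{\otimes V}$ where $\lambda$ has full support. The space $\cP_k$ is spanned by the functions of at most $k$ coordinates. We set $\cN=\sum_v(1-\bE_v)$, where $\bE_v$ averages over coordinate $v$.
\item $\Omega=\bR^V$, and $\bP$ is the standard Gaussian measure. The space $\cP_k$ consists of the polynomials of degree at most $k$, and $\cN=-\Delta+x\cdot\nabla$.
\end{enumerate}
We write $\bE$ and $\|\cdot\|_p$ for the expectation and the norms under $\bP$. In both settings $\cN$ is self-adjoint, and $\cP_k$ is the sum of its eigenspaces with eigenvalues $0,1,\dots,k$. Also $\cP_j\cP_k\subset\cP_{j+k}$. Let $\Pi_k$ be the orthogonal projection onto $\cP_k$, and let $P_z=e^{-z\cN}$. For $\operatorname{Re}z\ge0$ this is a contraction of $L^2(\bP)$. For real $t\ge0$ it is a reversible Markov kernel which moves the coordinates independently.

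We shall use the product rule
\begin{equation}\label{eq:prod}
\cN(fg)=f\,\cN g+g\,\cN f-\sum_\iota D_\iota f\,D_\iota g .
\end{equation}
In setting (II), $D_v=\sqrt2\,\partial_v$. In setting (I), $D_{v,y}f(x)=\sqrt{\lambda(y)}\,(f(x)-f(x^{v,y}))$, where $x^{v,y}$ is $x$ with coordinate $v$ set to $y\in\mathcal A$. Each $D_\iota$ maps $\cP_j$ into itself. Taking expectations in \eqref{eq:prod} with $g=\bar f$ gives
\begin{equation}\label{eq:dir}
\sum_\iota\|D_\iota f\|_2^2=2\,\bE[\bar f\,\cN f]\le2j\|f\|_2^2,\qquad f\in\cP_j .
\end{equation}

A probability measure $\nu$ on $\Omega$ \emph{matches $\bP$ to order $k$} if $\bE_\nu f=\bE f$ for all $f\in\cP_k$. We fix such a $\nu$, with $k\ge4$, and put $d=\lfloor k/2\rfloor$. Then
\begin{equation}\label{eq:iso}
\|f\|_{L^2(\nu)}=\|f\|_2\qquad\text{for all real or complex }f\in\cP_d .
\end{equation}

We start with a bound for the semigroup at complex times. What matters is that the growth rate is the geometric mean of the two degrees.

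\begin{lemma}\label{lem:complex}
Let $j\le d$, $f\in\cP_j$, $g\in\cP_d$ and $\operatorname{Re}z\ge0$. Then
\[
\|P_z(fg)\|_{L^1(\nu)}\le e^{2|z|\sqrt{jd}}\,\|f\|_2\|g\|_2 .
\]
\end{lemma}
\begin{proof}
Give the finite dimensional complex space $\cP_j\otimes\cP_d$ the projective norm
\[
\|U\|_\wedge=\inf\Big\{\sum_i\|f_i\|_2\|g_i\|_2:\ U=\sum_if_i\otimes g_i\Big\},
\]
and let $\mathfrak m(f\otimes g)=fg$. By \eqref{eq:iso} and the Cauchy--Schwarz inequality, $\|\mathfrak mU\|_{L^1(\nu)}\le\|U\|_\wedge$.

Put $H=\cN\otimes1+1\otimes\cN$ and $D=\sum_\iota D_\iota\otimes D_\iota$. Then \eqref{eq:prod} reads $\cN\mathfrak m=\mathfrak m(H-D)$, so $P_z\mathfrak m=\mathfrak m\,e^{-z(H-D)}$. The operator $e^{-zH}=P_z\otimes P_z$ is a contraction for $\|\cdot\|_\wedge$. By \eqref{eq:dir} and Cauchy--Schwarz, $D$ has norm at most $2\sqrt{jd}$. The Lie product formula now shows that $e^{-z(H-D)}$ has norm at most $e^{2|z|\sqrt{jd}}$.
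\end{proof}

The next lemma says that, after a little noise, truncating a square is nearly the same as squaring a truncation.

\begin{lemma}\label{lem:square}
There is an absolute constant $c_0>0$ such that the following holds with $j=\lfloor c_0d/\log^2d\rfloor$. If $g:\Omega\to[-1,1]$, $f=\Pi_jg$ and $1/d\le s\le1$, then
\[
\big\|\Pi_dP_s(g^2)-P_s(f^2)\big\|_{L^1(\nu)}\le2\|g-f\|_2+2e^{-ds/2}.
\]
\end{lemma}
\begin{proof}
Let $\chi$ be the sign of the function on the left, and write $\rho(h)=\bE_\nu[\chi h]$. By \eqref{eq:iso} there is $\phi\in\cP_d$ with $\|\phi\|_2\le1$ and $\rho(h)=\bE[\phi h]$ for all $h\in\cP_d$. Since $|g|\le1$,
\begin{equation}\label{eq:sq1}
\big|\rho\big(\Pi_dP_s(g^2)\big)-\bE[(P_s\phi)fg]\big|=\big|\bE[(P_s\phi)(g-f)g]\big|\le\|g-f\|_2 .
\end{equation}
Let $f'=\Pi_dg-f$. We have $|P_s(ff')|^2\le P_s(f^2)P_s(f'^2)$ pointwise, and both factors on the right lie in $\cP_{2d}$. Hence
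\begin{equation}\label{eq:sq2}
\big|\rho\big(P_s(f\,\Pi_dg)\big)-\rho\big(P_s(f^2)\big)\big|\le\|f\|_2\|f'\|_2\le\|g-f\|_2 .
\end{equation}

It remains to bound $Q(e^{-s})$, where $Q$ is the polynomial defined by
\[
Q(e^{-z})=\bE[(P_z\phi)fg]-\rho\big(P_z(f\,\Pi_dg)\big).
\]
Let $\phi_m$ be the component of $\phi$ with eigenvalue $m$. For $m\le d$, the coefficient of $w^m$ in $Q(w)$ is $\bE[\phi_mf(g-\Pi_dg)]$. It vanishes when $m\le d-j$, because then $\phi_mf\in\cP_d$. So $Q(w)/w^{d-j}$ is a polynomial.

On the unit circle the first term of $Q$ has modulus at most $1$. By Lemma \ref{lem:complex},
\[
|Q(e^{i\theta})|\le2e^{2|\theta|\sqrt{jd}},\qquad|\theta|\le\pi .
\]
The Poisson kernel of the disc at $e^{-s}$ is at most $Cs/(s^2+\theta^2)$. Its integral against $|\theta|$ is at most $Cs\log(2/s)\le Cs\log d$. Since $\log|Q(w)/w^{d-j}|$ is subharmonic,
\[
\log|Q(e^{-s})|\le\log2-(d-j)s+C\sqrt{jd}\;s\log d\le\log2-ds/2
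\]
if $c_0$ is small. Together with \eqref{eq:sq1} and \eqref{eq:sq2}, this proves the lemma.
\end{proof}

We now pass from squares to arbitrary nonnegative functions.

\begin{proposition}\label{prop:pos}
For every $q\ge1$ there is a constant $C_q$ with the following property. Let $0<\epsilon\le1/3$, let
\[
C_q\,\frac{\log^2k\,\log^2(1/\epsilon)}{k}\le t\le1,
\]
and put $A=\Pi_dP_t$. Then for every $\bG:\Omega\to\bR^q$ in $L^4(\bP)$ there is a function $\eta\ge0$ with $\|\eta\|_{L^2(\nu)}\le\epsilon\|\bG\|_4$ such that
\[
\ba\cdot A\bG(x)\ge-|\ba|\,\eta(x)
\]
for all $x\in\Omega$ and all $\ba\in\bR^q$ which satisfy $\ba\cdot\bG\ge0$ on $\Omega$.
\end{proposition}
\begin{proof}
Put $\epsilon_1=(\epsilon/C')^{16(q+1)}$ for a large absolute constant $C'$. Let $m=\lceil\log(1/\epsilon_1)\rceil$ and $s=t/(2m)$, and let $j$ be as in Lemma \ref{lem:square}. If $C_q$ is large, then $e^{-sj}\le\epsilon_1$, $e^{-dt/4}\le\epsilon_1$ and $t/2\ge1/d$.

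First consider a single function $G$ with values in $[0,1]$. Define
\[
G_0=G,\qquad g_i=P_sG_i,\qquad G_{i+1}=4g_i(1-g_i).
\]
All of these take values in $[0,1]$, and $P_sG_i=g_i^2+G_{i+1}/4$. By induction,
\[
P_tG=\sum_{i=0}^{m-1}4^{-i}P_{t-(i+1)s}(g_i^2)+4^{-m}P_{t/2}G_m .
\]
Here $t-(i+1)s\ge t/2$ and $\|g_i-\Pi_jg_i\|_2\le e^{-sj}$. By Lemma \ref{lem:square}, each $\Pi_dP_{t-(i+1)s}(g_i^2)$ is within $4\epsilon_1$ of a nonnegative function in $L^1(\nu)$. Using \eqref{eq:iso} for the last term, we get
\begin{equation}\label{eq:L1}
\bE_\nu(AG)_-\le7\epsilon_1 .
\end{equation}

To obtain a bound in $L^2(\nu)$, let $g=P_{t/2}G$ and $f=\Pi_jg$. Then $\|AG-P_{t/2}f\|_{L^2(\nu)}\le\epsilon_1$ by \eqref{eq:iso}, and $(P_{t/2}f)^2\le P_{t/2}(f^2)$. By Lemma \ref{lem:square}, the function $P_{t/2}(f^2)$ is within $4\epsilon_1$ in $L^1(\nu)$ of $\Pi_dP_{t/2}(g^2)$, whose $L^2(\nu)$ norm is at most $1$. Thus for every event $\cE$,
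\[
\bE_\nu[(AG)^2;\cE]\le10\epsilon_1+2\sqrt{\nu(\cE)} .
\]
Take $\cE=\{AG<-\sqrt{\epsilon_1}\}$, which has $\nu(\cE)\le7\sqrt{\epsilon_1}$ by \eqref{eq:L1}. This gives $\|(AG)_-\|_{L^2(\nu)}\le C\epsilon_1^{1/8}$.

Next suppose only that $G\ge0$ and $\|G\|_4\le1$. Write $G=\min(G,M)+(G-M)_+$ with $M=\epsilon_1^{-1/16}$. Since $\|(G-M)_+\|_2\le1/M$, we obtain $\|(AG)_-\|_{L^2(\nu)}\le C\epsilon_1^{1/16}$.

Finally, normalize $\|\bG\|_4=1$. The set of unit vectors $\ba$ with $\ba\cdot\bG\ge0$ contains an $\epsilon/2$-net $\mathcal S$ of at most $(6/\epsilon)^q$ points. If $C'$ is large, the function
\[
\eta=\frac\epsilon2|A\bG|+\sum_{\ba\in\mathcal S}\big(A(\ba\cdot\bG)\big)_-
\]
has the required properties.
\end{proof}

\section{Comparison of free energies}\label{s:comp}
By a \emph{network} we mean a finite directed graph with vertex layers $\{o\}=V_0,V_1,\dots,V_{J'}=\{o'\}$. Each edge goes from some $V_{i-1}$ to $V_i$, and each vertex lies on a path from $o$ to $o'$. An edge $e$ carries an energy $X_e=c_e+Y_e$, where $c_e$ is a constant and $Y_e$ is a function on $\Omega$. The energies in different layers must depend on disjoint sets of coordinates. The free energy of the network is
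\[
F=\log\sum_{\pi:o\to o'}\exp\sum_{e\in\pi}X_e .
\]

\begin{theorem}\label{thm:net}
Let $N\ge3$, $r\ge1$ and $1\le B,J\le N$, and let $p\ge8$ be an even integer. Let $\bF=(F_1,\dots,F_l)$ be the free energies of $l$ networks. Suppose that each has at most $N$ edges and at most $J$ layers of edges, and that
\[
|c_e|\le N,\qquad Y_e\in\cP_r,\qquad\|Y_e\|_p\le B .
\]
Let $\nu$ match $\bP$ to order $k$, where $pr\le k\le N$. Then for every $1$-Lipschitz $\varphi:\bR^l\to\bR$,
\[
|\bE_\nu\varphi(\bF)-\bE\varphi(\bF)|\le C_l\,r^2N^{1/p}B\,(\tau+\sqrt\tau),\qquad\text{where }\tau=\frac{J\log^4N}{k}.
\]
\end{theorem}
\begin{proof}
Write $\cD=r^2N^{1/p}B(\tau+\sqrt\tau)$, so that $N^{-1}\le\cD\le N^C$. Let $t=C_*k^{-1}\log^4N$, where $C_*=C_*(l)$ is large. Since $p$ is even and $pr\le k$, a function in $\cP_r$ has the same $L^p$ norm under $\nu$ as under $\bP$. So $\max_e|Y_e|$ has $L^p$ norm at most $N^{1/p}B$ under both measures. Each $F_i$ is within $J\max_e|Y_e|$ of a constant, which settles the case $t>1$.

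Assume now that $t\le1$, and let $A=\Pi_dP_t$. We may apply Proposition \ref{prop:pos} with $\epsilon$ equal to any fixed negative power of $N$, by increasing $C_*$. All functions to which we apply it have $L^4(\bP)$ norm at most $N^C$. The resulting errors, even when multiplied by a fixed power of $N$, therefore have $L^2(\nu)$ norm at most $N^{-1}$. We call such errors negligible.

For $f\in\cP_r$, the map $w\mapsto P_{-\log w}f$ is an $L^p$-valued polynomial of degree at most $r$. Its norm on $[0,1]$ is at most $\|f\|_p$, and its derivative at $1$ is $\cN f$. The Markov brothers' inequality gives $\|\cN f\|_p\le2r^2\|f\|_p$, and hence
\begin{equation}\label{eq:markov}
\|f-P_tf\|_p\le2r^2t\|f\|_p .
\end{equation}
This holds for all $r$, $t$ and $p\ge1$.

In Steps 1--3 we fix one of the networks. By \eqref{eq:markov}, the function $\Delta=\max_e|X_e-P_tX_e|$ satisfies $J\,\bE\Delta\le C\cD$ and $J\,\bE_\nu\Delta\le C\cD$. Let $h_v$ be the free energy from $o$ to $v$. For $e=(u,v)$ put
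\[
s_e=h_u+X_e-h_v\le0,\qquad q_e=\exp(s_e).
\]
Then $\sum_{e\to v}q_e=1$, where the sum is over the edges entering $v\neq o$. The $L^8$ norms of $h_v$ and $s_e$ are at most $N^C$ under both measures. We shall use the tangent line inequality
\begin{equation}\label{eq:tangent}
\exp(y)\ge\lambda(1+y-\log\lambda),\qquad y\in\bR,\ \lambda>0 .
\end{equation}

\emph{Step 1: upper bound.} Apply Proposition \ref{prop:pos} to $(q_e,s_e,1)$. By \eqref{eq:tangent}, there is a negligible $\eta_e$ such that
\[
Aq_e\ge\lambda(1+As_e-\log\lambda)-2\eta_e\qquad\text{for all }\lambda\in(0,1].
\]
At each point of $\Omega$, choose $\lambda=\lambda_e$ proportional to $\exp(As_e)$ with $\sum_{e\to v}\lambda_e=1$, and sum over $e\to v$. Since $\sum_{e\to v}Aq_e=1$ and $AX_e=P_tX_e$, we obtain
\[
\log\sum_{e=(u,v)}\exp(Ah_u+P_tX_e)\le Ah_v+2\sum_{e\to v}\eta_e .
\]
Induction over the layers now gives the pointwise bound
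\begin{equation}\label{eq:upper}
F\le AF+J\Delta+2\sum_e\eta_e .
\end{equation}

\emph{Step 2: lower bound.} Let $\mu_e$ and $\mu_v$ be the Gibbs probabilities that the path uses $e$ and $v$. For $e=(u,v)$ we have $\mu_e=\mu_vq_e$. Put $S_e=-\mu_es_e$. Since $(\mu_e)$ is a unit flow from $o$ to $o'$,
\begin{equation}\label{eq:gibbs}
\sum_e(S_e+\mu_eX_e)=\sum_{e=(u,v)}\mu_e(h_v-h_u)=F .
\end{equation}
By \eqref{eq:tangent} with $\lambda=q_e$, we have $S_e\le-(1+y)\mu_e+\exp(y)\mu_v$ for all real $y$. Apply Proposition \ref{prop:pos} to $(S_e,\mu_e,\mu_v)$, and at the point $x$ choose $y=s_e(x)$. This gives
\[
AS_e\le-(1+s_e)A\mu_e+q_eA\mu_v+(3+|s_e|)\eta_e'
\]
with $\eta_e'$ negligible. Now $\sum_{e\to v}(q_eA\mu_v-A\mu_e)=0$. Also $(A\mu_e)$ is a signed unit flow, so $-\sum_es_eA\mu_e=F-\sum_eX_eA\mu_e$. Summing over all edges,
\[
F\ge\sum_e(AS_e+X_eA\mu_e)-\sum_e(3+|s_e|)\eta'_e .
\]
The first sum lies in $\cP_k$. Its $\nu$-expectation is thus $\bE\sum_e(S_e+\mu_eP_tX_e)$, which is at least $\bE F-J\,\bE\Delta$ by \eqref{eq:gibbs}. Hence $\bE_\nu F\ge\bE F-C\cD=\bE_\nu AF-C\cD$. Combining this with \eqref{eq:upper},
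\begin{equation}\label{eq:close}
\bE_\nu|F-AF|=2\,\bE_\nu(F-AF)_+-\bE_\nu(F-AF)\le C\cD .
\end{equation}

\emph{Step 3: stability under noise.} Sample $x$ from $\bP$, and then $y$ from the kernel $P_{2t}(x,\cdot)$. The free energy is convex in the energies, so
\[
F(x)-F(y)\le\sum_e\mu_e(x)\big(Y_e(x)-Y_e(y)\big).
\]
Given $x$, the layers contribute independently to the right side. Its conditional mean is at most $J\max_e|Y_e-P_{2t}Y_e|$ in absolute value. Its conditional variance is at most $J\max_eR_e$, where
\[
R_e=\bE\big[(Y_e(y)-Y_e(x))^2\mid x\big]=(P_{2t}-1)(Y_e^2)-2Y_e(P_{2t}-1)Y_e .
\]
By \eqref{eq:markov}, $\|R_e\|_{p/2}\le Cr^2tB^2$. The pair $(x,y)$ is exchangeable, and so
\begin{equation}\label{eq:stable}
\bE(F(x)-F(y))^2=2\,\bE(F(x)-F(y))_+^2\le C\cD^2 .
\end{equation}

\emph{Step 4: the law of $A\bF$.} We may assume that $\varphi(0)=0$. Let $\bar\bF$ be the projection of $\bF$ onto the cube $[-M,M]^l$. We take $M$ to be a fixed power of $N$, large enough that $\|\bF-\bar\bF\|_2\le N^{-1}$. Let $\bz$ be the projection of $A\bar\bF$ onto the same cube. Since $M\pm\bar F_i\ge0$, Proposition \ref{prop:pos} shows that $|A\bar\bF-\bz|$ is negligible. With \eqref{eq:close} and \eqref{eq:iso}, this gives $\bE_\nu|\bF-\bz|\le C\cD$.

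For every point $\bz_0$ of the cube,
\[
\pm\big(\varphi(\bar\bF)-\varphi(\bz_0)\big)\le\frac{|\bar\bF-\bz_0|^2}{2\cD}+\frac{\cD}{2}.
\]
These are linear inequalities for $(\varphi(\bar\bF),|\bar\bF|^2,\bar\bF,1)$, with coefficients bounded by a fixed power of $N$. Apply Proposition \ref{prop:pos}, and at the point $x$ choose $\bz_0=\bz(x)$. Up to a negligible error,
\[
\big|A(\varphi(\bar\bF))-\varphi(\bz)\big|\le\frac{A(|\bar\bF|^2)-|A\bar\bF|^2+|A\bar\bF-\bz|^2}{2\cD}+\frac{\cD}{2}.
\]
By matching and \eqref{eq:stable},
\[
\bE_\nu\big[A(|\bar\bF|^2)-|A\bar\bF|^2\big]=\bE|\bar\bF|^2-\bE|A\bar\bF|^2
\le\tfrac12\bE|\bar\bF(x)-\bar\bF(y)|^2+lM^2e^{-2dt}\le C\cD^2 .
\]
Since $\bE_\nu A(\varphi(\bar\bF))=\bE\varphi(\bar\bF)$, we conclude that $|\bE\varphi(\bar\bF)-\bE_\nu\varphi(\bz)|\le C\cD$. The theorem follows.
\end{proof}

\subsection{Coarse graining of the polymer}
When $\alpha>0$, we need a network with only about $\beta^4n$ layers. Fix $0<\delta<\alpha/2$, and put
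\[
b=\beta n^\delta,\qquad m=\lfloor b^{-4}n^{-\delta}\rfloor .
\]
We work in setting (I), with the weights as coordinates. We suppose that $\bE\omega_w=1$ and that $|\log\omega_w|\le2b$ everywhere. Then $\zeta_w=\omega_w-1$ satisfies $|\zeta_w|\le3b$ for large $n$.

Let $(u,v)$ be one of the pairs in Theorem \ref{thm:main}. Divide the steps of a path from $u$ to $v$ into $J\le2n/m$ consecutive blocks, with lengths in $[m,2m]$. The \emph{direction} of a path over an interval of steps is its fraction of horizontal steps there. Call a path \emph{steep} if its direction over some block lies outside $[1/4,3/4]$. The following is a version of the steep path estimate of \cite{Aga25}.

\begin{lemma}\label{lem:steep}
For large $n$ and every environment as above, the steep paths have polymer measure at most $1/2$.
\end{lemma}
\begin{proof}
Bisect the list of blocks repeatedly, as evenly as possible, until single blocks remain. There are fewer than $J$ bisections, arranged in $O(\log n)$ levels. In each of them, both parts contain at least a fifth of the steps.

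Consider the bisection of an interval of $t$ steps, and condition on the positions at its two ends. The polymer measure then has density at most $e^{4bt}$ with respect to the uniform measure on paths. Put $\gamma=\log^{-2}n$. By Hoeffding's inequality for sampling without replacement, the number of horizontal steps in the first part differs from its proportional share by more than $\gamma t$ with probability at most $2e^{4bt-2\gamma^2t}\le2e^{-\gamma^2m}$.

So, outside an event of polymer measure at most $2Je^{-\gamma^2m}=o(1)$, each bisection changes the direction by at most $5\gamma$. The direction of the whole path is $1/2+o(1)$, and $\gamma\log n\to0$. Hence every block has direction $1/2+o(1)$.
\end{proof}

The partition function of a block can have degree much larger than $k$. Its chaos expansion therefore cannot be truncated under $\nu$ by a direct moment bound. We use a linear equation for the remainder instead.

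\begin{lemma}\label{lem:block}
There are constants $r$ and $k_0$, depending on $\delta$, and a network with $J$ layers and at most $n^5$ edges, with the following properties. We have $|c_e|\le2n$ and $Y_e\in\cP_r$, and $\max_e\|Y_e\|_p\to0$ for each fixed $p$. Its free energy satisfies $|\log Z_{u,v}-F|\le1$ with probability $1-o(1)$, uniformly over all measures which match $\bP$ to order $k_0$.
\end{lemma}
\begin{proof}
The vertices are the positions of non-steep paths at the ends of blocks, and the edges are the pairs of consecutive such positions. Fix an edge $e=(y,y')$, with direction $\vartheta\in[1/4,3/4]$. Let $c_e$ be the logarithm of the number of paths from $y$ to $y'$.

Consider the walk which steps right with probability $\vartheta$ and up otherwise. Let $K_0(z,z')$ be the probability that it visits $z'$ when started at $z$. For $y\le z\le z'\le y'$, put
\[
K(z,z')=\sum_{\pi:z\to z'}\mathrm{Prob}(\pi)\prod_{w\in\pi\setminus\{z\}}\omega_w .
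\]
The partition function of the block, without its first weight, equals $e^{c_e}K(y,y')/K_0(y,y')$.

Let $K_i$ be the part of $K$ of degree $i$ in the variables $\zeta_w$. Let $R(z,w)$ be the sum of those terms of $K_{r_0}(z,w)$ which contain $\zeta_w$, where $r_0$ is a constant to be chosen. Expanding the product along a path until $r_0$ factors $\zeta$ have appeared gives
\begin{equation}\label{eq:duhamel}
K(z,z')=\sum_{i<r_0}K_i(z,z')+\sum_{z\le w\le z'}R(z,w)K(w,z').
\end{equation}
Over $t$ steps we have $K_0\le C(t+1)^{-1/2}$. Hence $\sum_wK_0(z,w)^2\le C\sqrt m$ within a block. As $b^2\sqrt m\le n^{-\delta/2}$, orthogonality gives
\[
\bE\Big(\sum_{i<r_0}K_i(z,z')\Big)^2\le2,\qquad\bE R(z,w)^2\le(Cn^{-\delta/2})^{r_0}.
\]
The same bounds hold under any measure which matches $\bP$ to order $2r_0$. There are at most $n^{10}$ triples $(e,z,z')$. If $r_0$ is large, then with probability $1-o(1)$ we have $|\sum_{i<r_0}K_i|\le n^6$ and $|R|\le n^{-12}$ for all of them. On this event \eqref{eq:duhamel} gives $\max K\le n^6+2n^{-10}\max K$, so $\max K\le2n^6$. Using \eqref{eq:duhamel} once more, together with $K_0(y,y')\ge c/\sqrt m$, we get
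\begin{equation}\label{eq:W}
\bigg|\frac{K(y,y')}{K_0(y,y')}-1-W_e\bigg|\le n^{-3},\qquad\text{where }W_e=\sum_{1\le i<r_0}\frac{K_i(y,y')}{K_0(y,y')}.
\end{equation}

Each coefficient of $K_i(y,y')$ is a product of $i+1$ factors $K_0$. One of them spans at least $m/(i+1)$ steps, and is therefore at most $C_iK_0(y,y')$. Summing over the other $i$ increments, the squared coefficients of degree $i$ in $W_e$ add up to at most $C_im^{i/2}$. The function $|W_e|^p$ is convex in each $\zeta_w$. Its expectation thus does not decrease if the $\zeta_w$ are replaced by independent signs $\pm3b$. Bonami's hypercontractive inequality then gives $\|W_e\|_p\le C_{p,r_0}n^{-\delta/4}$.

Taking a large even moment, we see that $\max_e|W_e|\le n^{-\delta/8}$ with probability $1-o(1)$, provided that $k_0$ is large. Define
\[
Y_e=\sum_{i=1}^{\lceil24/\delta\rceil}\frac{(-1)^{i-1}}{i}W_e^i .
\]
This function has bounded degree, and $\|Y_e\|_p\to0$ uniformly in $e$. By \eqref{eq:W}, with probability $1-o(1)$ the logarithm of every block partition function is within $n^{-2}$ of $c_e+Y_e$. Lemma \ref{lem:steep} then gives $|\log Z_{u,v}-F|\le\log2+2b+Jn^{-2}\le1$.
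\end{proof}

\section{Proof of Main Theorems}\label{s:main}
The two comparison statements now follow from Theorem \ref{thm:net}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $T=\beta^4n$, so that the fluctuation scale is $T^{1/3}$. We may assume that $\varepsilon<1/3$ and $k=\lceil T^{2/3}n^\varepsilon\rceil$. Fix $\delta>0$ with $7\delta<\varepsilon$ and $3\delta<1-4\alpha$, and also with $\delta<\alpha/2$ if $\alpha>0$.

Truncate each $\log\omega_w$ to $[-b,b]$, where $b=\beta n^\delta$, and round it towards zero to a multiple of $n^{-2}$. By Assumption \ref{ass} and a union bound, in both environments this changes the free energies by $O(1/n)$ with probability $1-o(1)$. It also preserves $k$-wise independence. We are thus in setting (I), and the law $\nu$ of the dependent environment matches $\bP$ to order $k$.

If $\alpha=0$, we take the lattice rectangle between $u_i$ and $v_i$ as the network. The energy of an edge is the logarithm of the weight at its endpoint. Then $r=1$, $B=n^\delta$, $J\le2n$ and $|\log Z_{u_i,v_i}-F_i|\le n^\delta$.

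If $\alpha>0$, we divide the weights by their mean. This shifts the free energies in the two environments by the same constants. We then take the networks of Lemma \ref{lem:block}, for which $B=1$ and $J\le4Tn^{5\delta}$.

In both cases let $N=n^5$, and fix an even $p\ge8$ with $N^{1/p}\le n^\delta$. The bound of Theorem \ref{thm:net} is at most
\[
Cn^\delta B\Big(1+\frac{J\log^4n}{k}\Big)\le Cn^\delta B+CT^{1/3}n^{6\delta-\varepsilon}\log^4n\ll T^{1/3}.
\]
We apply it to the function $\varphi((\,\cdot-a_n)/T^{1/3})$, whose Lipschitz constant is $O(T^{-1/3})$. The exceptional events contribute $o(1)$ because $\varphi$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LPP}(i)]
Let $U_w$ be independent uniform angles, independent of the weights, and put
\[
g_w=\sqrt{2x_w}\,(\cos U_w,\sin U_w).
\]
Averaging a polynomial of degree at most $2k$ in $(g_w)$ over the angles gives a polynomial of degree at most $k$ in $(x_w)$. For independent exponential weights, $(g_w)$ is a standard Gaussian vector. So the law of $(g_w)$ matches the Gaussian measure to order $2k$, and we are in setting (II).

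Use the lattice rectangles as networks, and give an edge ending at $w$ the energy $nx_w=n|g_w|^2/2$. There are at most $4^n$ paths, so
\[
|F_i/n-L_{u_i,v_i}|\le\log4+x_{u_i}.
\]
Apply Theorem \ref{thm:net} with $N=n^3$, $J=2n$, $r=2$, $p=2\lceil\log n\rceil$ and $B=np$. After division by $n$, it gives the stated bound. This bound is $o(n^{1/3})$ when $k\gg n^{2/3}\log^5n$. For independent exponential weights, the Tracy--Widom limit is proved in \cite{Jo00} and the directed landscape limit in \cite{DV21}. Both limits therefore transfer to $(x_w)$.
\end{proof}

It remains to construct the environment in Theorem \ref{thm:LPP}(ii). At a corner, a geodesic chooses the larger of two weights $a$ and $b$. Moments of order $k$ cannot detect a repulsion between $a$ and $b$ on the scale $k^{-1/2}$. We shall show that such a repulsion gains order $1/k$ at a positive fraction of the steps. The repulsion is built from the following functions.

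\begin{lemma}\label{lem:osc}
There is a constant $C_1$ such that for all $k\ge1$ and $\kappa\ge C_1\sqrt k$ there is a function $f_\kappa$ on $[0,\infty)$, depending continuously on $\kappa$, with
\[
\sup_a|f_\kappa(a)-\sin(\kappa\sqrt a)|\le e^{-k},\qquad\int_0^\infty f_\kappa(a)a^je^{-a}\,da=0\quad(0\le j\le k).
\]
\end{lemma}
\begin{proof}
Let $\Lambda_0,\dots,\Lambda_k$ be the Laguerre polynomials, which are orthonormal for $e^{-a}da$. By Gaussian hypercontractivity, the $L^2(e^{-a}da)$ norm of a polynomial of degree $k$ is at most $C^k$ times its $L^1(e^{-a}da)$ norm. The Hahn--Banach theorem then gives functions $\chi_j$ with $|\chi_j|\le C^k$ and $\int\chi_j\Lambda_ie^{-a}da=\mathbf 1_{i=j}$ for $i,j\le k$. Put $f_\kappa(a)=\sin(\kappa\sqrt a)-\sum_{j\le k}c_j\chi_j(a)$, where
\[
c_j=\int_0^\infty\sin(\kappa\sqrt a)\Lambda_j(a)e^{-a}\,da=\operatorname{Im}\int_\bR y\Lambda_j(y^2)e^{i\kappa y-y^2}\,dy .
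\]
The orthogonality relations hold by construction. The series for $\Lambda_j$ gives $|\Lambda_j(y^2)|\le e^{2\sqrt k|y|}$ for complex $y$. Shifting the contour by $i\kappa/2$ shows that $|c_j|\le C^k\kappa\,e^{\kappa\sqrt k-\kappa^2/4}$. This proves the uniform bound when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LPP}(ii)]
By increasing $k$ if necessary, we may assume that $k\ge\sqrt n$.

\emph{Step 1: the environment.} Let $\kappa_0=C_1\sqrt k$ and $M=C_2\kappa_0$, where $C_2$ is a large constant chosen below. Define
\[
\psi(a,b)=-\frac1{M^3}\int_{\kappa_0}^M\kappa^2\Big(1-\frac\kappa M\Big)f_\kappa(a)f_\kappa(b)\,d\kappa ,
\]
so that $|\psi|\le1/2$. Call $v=(i,j)\in\{0,\dots,n-1\}^2$ \emph{active} if $i$ is even. For such $v$ put $a_v=x_{(i+1,j)}$, $b_v=x_{(i,j+1)}$ and $v'=(i+1,j+1)$. The pairs of sites carrying $(a_v,b_v)$ are disjoint, and each pair lies on one antidiagonal.

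For $s\in[0,1]$, let $\bP_s$ have density $\prod_{v\text{ active}}(1+s\psi(a_v,b_v))$ with respect to the independent exponential law. By Lemma \ref{lem:osc}, $\bP_s$ has $\mathrm{Exp}(1)$ marginals and exponential moments to order $k$. Different antidiagonals are independent, so the weights on any fixed path are i.i.d.\ exponential. We shall show that $\bP_1$ is the required environment.

\emph{Step 2: the geodesic has many corners.} Let $\cC_v$ be the event that the geodesic passes through both $v$ and $v'$ and that $\max(a_v,b_v)\le K$. We claim that for a suitable constant $K$, uniformly in $s$ and $C_2$,
\begin{equation}\label{eq:corners}
\bP_s\Big(L_n\le Cn\ \text{ and }\sum_{v\text{ active}}\mathbf 1_{\cC_v}\ge cn\Big)\ge1-Ce^{-cn}.
\end{equation}
The bound $L_n\le Cn$ follows from a union bound over paths. Next,
\[
\bE_s\max(a_v,b_v)=1+\tfrac12\bE_s|a_v-b_v|\ge\tfrac54 .
\]
Follow the diagonal, taking the better of the two corners at each active point $(2i,2i)$. The weight of this path is a sum of independent terms, and it exceeds $2.1n$ with probability at least $1-Ce^{-cn}$. If $\gamma>0$ is small, a union bound shows that, with similar probability, all paths with at most $\gamma n$ maximal vertical runs have weight below $2.05n$. So the geodesic has more than $\gamma n$ vertical runs.

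A vertical run in column $i$, with $0<i<n$, begins and ends at a corner. The unit squares of these two corners have lower left vertices in columns $i-1$ and $i$, so one of these vertices is active. Different runs give different squares. By optimality, the weight at such a corner is $\max(a_v,b_v)$. At most $Cn/K$ of these weights exceed $K$, and \eqref{eq:corners} follows for large $K$.

\emph{Step 3: the effect of one pair.} Fix $\ell\in\bR$, and let $\Phi(y)=(1+e^{\ell-y})^{-1}$. Then
\begin{equation}\label{eq:logistic}
|\Phi''|\le\Phi'\le1,\qquad|\Phi'''|\le\Phi',\qquad\Phi'(y+h)\ge e^{-|h|}\Phi'(y).
\end{equation}
Let $\bP_s^v$ be $\bP_s$ with the factor for $v$ removed from the density. It is within a factor $2$ of $\bP_s$, and
\begin{equation}\label{eq:russo}
\frac{d}{ds}\bE_s\Phi(L_n)=\sum_{v\text{ active}}\bE^v_s\big[\psi(a_v,b_v)\Phi(L_n)\big].
\end{equation}

Fix $v$ and all weights except $a=a_v$. Write $b=b_v$, and let $\bE_a$ denote integration against $e^{-a}da$. As a function of $a$, the passage time has the form $L(a)=L(0)+(a-\Theta)_+$ for some $\Theta\ge0$. Almost surely, the site of $a$ is on the geodesic exactly when $a>\Theta$. Put
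\[
w_v=4\Theta e^{-\Theta}\Phi'(L(0)),\qquad\rho_v=\bE_a\big[(1+a^2)\Phi'(L(a));\,a>\Theta\big].
\]
Restricting to $a\in[\Theta,\Theta+1]$ and using \eqref{eq:logistic}, we see that
\begin{equation}\label{eq:w}
w_v\le C\,\bE_a\big[a\,\Phi'(L(a));\,a>\Theta\big]\le C\rho_v,\qquad e^{-\Theta}\Phi'(L(0))\le C\rho_v .
\end{equation}

Let $g(y)=2ye^{-y^2}\big(\Phi(L(y^2))-\Phi(L(0))\big)$. It vanishes for $0\le y\le\sqrt\Theta$, and its right derivative at $\sqrt\Theta$ is $w_v$. Moreover,
\[
\int_{\sqrt\Theta}^\infty|g'''|\,dy\le C\int_{\sqrt\Theta}^\infty(1+y^4)\Phi'(L(y^2))e^{-y^2}\,dy\le C\rho_v .
\]
The first inequality uses \eqref{eq:logistic}, and one integration by parts for the term in which $\Phi$ is not differentiated. For the second, the range $y\le1$ is compared with $y\in[1,2]$. We now integrate $\int\sin(\kappa y)g(y)\,dy$ by parts three times and use Lemma \ref{lem:osc}. For $\kappa\in[\kappa_0,M]$ and large $n$, this gives
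\[
\bE_a\big[f_\kappa(a)\Phi(L(a))\big]=-\kappa^{-2}w_v\sin(\kappa\sqrt\Theta)+O(\kappa^{-3}\rho_v).
\]
Therefore
\[
M^2\,\bE_a\big[\psi(a,b)\Phi(L(a))\big]=\frac{w_v}{M}\int_{\kappa_0}^M\Big(1-\frac\kappa M\Big)\sin(\kappa\sqrt\Theta)\sin(\kappa\sqrt b)\,d\kappa+O(k^{-1/2}\rho_v).
\]
Extending the integral to $[0,M]$ changes the right side by at most $w_v/C_2$. The first term then becomes
\[
\frac{w_v}{4}\Big[\mathcal K\big(M(\sqrt\Theta-\sqrt b)\big)-\mathcal K\big(M(\sqrt\Theta+\sqrt b)\big)\Big],\qquad\mathcal K(y)=\frac{2(1-\cos y)}{y^2}.
\]
The Fej\'er kernel $\mathcal K$ satisfies $\mathcal K(0)=1$ and $0\le\mathcal K(y)\le4/y^2$. By \eqref{eq:w}, the subtracted term is at most $C\rho_v/M^2$. Hence
\begin{equation}\label{eq:gain}
M^2\,\bE_a\big[\psi(a,b)\Phi(L(a))\big]\ge\tfrac14w_v\mathbf 1_{\Theta=b}-\frac{w_v}{C_2}-Ck^{-1/2}\rho_v .
\end{equation}

\emph{Step 4: summing over the pairs.} Suppose that $\cC_v$ occurs, and increase both $x_v$ and $x_{v'}$ by $K$. The route through $v$ and $v'$ gains $2K$, while a path which misses one of them gains at most $K$. Since the old values of $a_v$ and $b_v$ were at most $K$, this route is now optimal for \emph{all} values of $a_v,b_v\ge0$. So the new passage time is $L^*+\max(a_v,b_v)$, where $L^*$ depends only on the other weights and is within $2K$ of the old $L_n$.

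On the event that the passage time has this form, we have $\Theta=b$, and the average of $w_v$ over $b$ is at least $c\,\Phi'(L^*)$. The shift is a translation, and it changes the Lebesgue density of $\bP_s^v$ by a bounded factor. Thus
\[
\bE_s^v[w_v\mathbf 1_{\Theta=b}]\ge c\,\bE_s[\Phi'(L_n);\cC_v].
\]
By \eqref{eq:corners}, the sum of the left side over $v$ is at least $cn\,\bE_s\Phi'(L_n)-o(1)$. By \eqref{eq:w} and \eqref{eq:corners},
\[
\sum_v\bE^v_sw_v\le C\,\bE_s[L_n\Phi'(L_n)]\le Cn\,\bE_s\Phi'(L_n)+o(1).
\]
All weights are at most $20\log n$ outside an event of probability $O(n^{-18})$. The geodesic has $2n+1$ sites, so
\[
\sum_v\bE_s^v\rho_v\le Cn\log^2n\;\bE_s\Phi'(L_n)+o(1).
\]
The constants in these three bounds do not depend on $C_2$, and $k^{-1/2}\log^2n\to0$. Fixing $C_2$ large, we deduce from \eqref{eq:russo} and \eqref{eq:gain} that
\[
\frac d{ds}\bE_s\Phi(L_n)\ge\frac{c_1n}{k}\,\bE_s\Phi'(L_n)-o(1)
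\]
for some $c_1>0$, uniformly in $s$ and $\ell$.

It follows that $s\mapsto\bE_s\Phi(L_n-sc_1n/k)$ has derivative at least $-o(1)$. Hence
\[
\bE_1\Phi(L_n-c_1n/k)\ge\bE_0\Phi(L_n)-o(1).
\]
Take $\ell=4n-c_1n/(2k)$. As $n/k\gg n^{1/3}$, the limit theorem of \cite{Jo00} shows that $\bE_0\Phi(L_n)\to1$. Therefore $\bP_1\big(L_n\ge4n+c_1n/(2k)\big)\to1$, which completes the proof.
\end{proof}

\end{document}
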